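\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rLS}{\varrho_{\mathrm{LS}}}
\newcommand{\rSN}{\varrho_{\mathrm{SN}}}
\newcommand{\rAU}{\varrho_{\mathrm{AU}}}
\newtheorem{observation}[theorem]{Observation}

\title{A sharp aspect ratio threshold for least-squares iterative refinement with a randomly perturbed factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worst-case analysis favors the augmented system over the semi-normal equations for the iterative refinement of ill-conditioned least-squares problems. We show that the ranking can be reversed when the $m\times n$ matrix $A$ is replaced by a random perturbation $A+E$ in the factorization and all other operations are exact. Let the entries of $E$ be independent, with mean zero and equal variance, and either Gaussian or bounded by a fixed multiple of their standard deviation. If $m/n$ stays above a constant larger than $2+\sqrt2$, then refinement with the semi-normal equations converges with probability tending to one as $m\to\infty$, whatever the condition number of $A$ and the size of $E$. The constant is sharp. It comes from the asymptotically attained bound $\|A(A+E)^\dagger\|_2\le(1-n/m)^{-1}+o(1)$. For Gaussian errors, the least-squares system and augmented system approaches each diverge with probability at least $1/2-o(1)$ as the smallest singular value of $A$ tends to zero. In the limit of very tall matrices at a fixed error level, the augmented system approach needs twice as many iterations per digit as the other two.
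\end{abstract}

\begin{keywords}
iterative refinement, least-squares, semi-normal equations, stochastic rounding, random matrices
\end{keywords}

\begin{AMS}
65F20, 65F10, 65G50, 60B20
\end{AMS}

\section{Introduction}
Iterative refinement turns a low precision factorization into an accurate solver. Residuals are evaluated with the original data, and the inexact factors supply the corrections. For the least-squares problem
\begin{equation}\label{eq:LS}
\min_x\|b-Ax\|_2,
\end{equation}
where $A\in\R^{m\times n}$ has rank $n<m$, there are three classical ways to do this. The correction can come from a least-squares problem \cite{Golub}, from the semi-normal equations \cite{Bjorck87,GW}, or from the augmented system \cite{Bjorck67,CHP}.

Carson and Dau\v{z}ickait\.{e} \cite{CD} compare these approaches to least-squares iterative refinement (LSIR). They recommend the augmented system for ill-conditioned problems and reserve the semi-normal equations for well-conditioned ones. The guarantees behind this advice are worst-case bounds, and they require the backward error of the factorization to be below the smallest singular value $\sigma_n$ of $A$. The dimensions enter only through growing constants, although the experiments in \cite{CD} are somewhat more favorable for $1000\times10$ matrices than for $1000\times900$ ones.

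In this note we ask which of the three approaches still converges when the error in the factorization is random and exceeds $\sigma_n$. All three are given the QR factors of the same matrix $\Ah=A+E$, for example a randomly rounded copy of $A$, and every other operation is exact. For independent centered Gaussian errors of variance $s^2$ the answer is as follows.
\begin{enumerate}
\item The semi-normal equations approach converges with high probability for each $A$ and each $s$ if $m$ is large and $m/n$ stays above a constant larger than $2+\sqrt2$. For every smaller limiting ratio there are matrices on which it diverges with high probability.
\item The other two approaches converge with high probability when $\sigma_n\gg s\sqrt n$. However tall $A$ is, each diverges with probability at least $1/2-o(1)$ as $\sigma_n/s\to0$.
\item For very tall matrices, the convergence factor of the augmented system approach is the square root of that of the other two.
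\end{enumerate}
The convergence statement in the first item holds with the same constant for dithered rounding to any number of bits. For ordinary stochastic rounding we prove it with a larger constant, which depends on a lower bound for the column variances.

The closest earlier work concerns absolute lower bounds on $\sigma_{\min}(A+E)$ for tall $A$. These are given by B\"urgisser and Cucker \cite{BC} for Gaussian errors, and by Dexter et al.\ \cite{Dexter} and Ma, Yu, and Drineas \cite{MYD} for stochastic rounding. We need the relative bound $\|A\Ah^\dagger\|_2<\sqrt2$. The estimate $\|A\Ah^\dagger\|_2\le1+\|E\|_2/\sigma_{\min}(\Ah)$ cannot provide it once $\|E\|_2\ge\sigma_n$. McLaughlin, Holton, and Choi \cite{MHC} remove the bias from the Gram matrix of a stochastically rounded matrix and obtain fast convergence, but the ratio $m/n$ that they require grows with the condition number. Shifting the Gram matrix, as in \cite{HP}, is another safeguard. Our results concern the unmodified iterations. We are not aware of an earlier determination of the largest asymptotic value of $\|A\Ah^\dagger\|_2$, or of the resulting threshold.

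Our model describes a factorization precision much lower than the working precision. We do not study the accuracy attainable in the working precision $u$, and we do not remove the condition $\kappa(A)<u^{-1/2}$ under which \cite{CD} obtains an $\mathcal O(u)$ forward error with the semi-normal equations.

Sections~\ref{sec:ls}, \ref{sec:sn}, and \ref{sec:au} treat the three approaches in turn. Their rates of convergence are compared in Section~\ref{sec:rates}, and Section~\ref{sec:summary} collects the conclusions.

\subsection{Notation}\label{sec:notation}
Norms without a subscript are 2-norms. The thin singular value decomposition of $A$ is $U\Sigma V^T$, with singular values $\sigma_1\ge\dots\ge\sigma_n>0$ and singular vectors $u_j$, $v_j$. The solution of \eqref{eq:LS} is $x^*$, and $r^*=b-Ax^*$. We write $\Rh$ for the $R$-factor of $\Ah$ and $N=\Ah^T\Ah=\Rh^T\Rh$. The size of the perturbation is measured by
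\[
\delta=\|E\Ah^\dagger\|=\max_{v\ne0}\|Ev\|/\|\Ah v\|.
\]
The spectral radii of the three iteration matrices are $\rLS$, $\rSN$, and $\rAU$. An approach \emph{converges} if its spectral radius is less than one and \emph{diverges} if it is greater than one.

The matrix $A$ is deterministic. The entries of a random $E$ are always independent with mean zero, and we mostly use one of two models:
\begin{itemize}
\item[(G)] the entries are Gaussian with variance $s^2>0$;
\item[(B)] the entries have variance $s^2>0$ and satisfy $|E_{ij}|\le Ks$ for a fixed $K$.
\end{itemize}
In both models $\|E\|$ is of order $s\sqrt m$. Model (B) holds exactly for rounding with triangular dither \cite{GS}, in which an entry $a$ is replaced by $q\cdot\mathrm{round}(a/q+d_1+d_2)$ with $d_1,d_2$ independent and uniform on $(-1/2,1/2)$. Here $s=q/2$ and $K=3$ for every step size $q$. Under (G) the matrix $\Ah$ has full rank almost surely. For other errors, full rank is part of our conclusions.

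The standard normal distribution function is $\Phi$. If $z\in\R^k$ and $G\in\R^{k\times l}$, $k\ge l$, are standard Gaussian, then each of the events
\begin{equation}\label{eq:tails}
\begin{gathered}
\|z\|>\sqrt k+t,\qquad \|z\|<\sqrt{k-1}-t,\\
\|G\|>\sqrt k+\sqrt l+t,\qquad \sigma_{\min}(G)<\sqrt k-\sqrt l-t
\end{gathered}
\end{equation}
has probability at most $e^{-t^2/2}$; see \cite{DSz}. Under (G), the $n\times n$ matrix $G_1=U^TEV/s$ is standard Gaussian.

To show that bounds are sharp we use the \emph{test family} with fixed parameters $\gamma\in(0,1)$, $\kappa\ge1$, and $\theta>0$. In it (G) holds, $m\to\infty$, and
\[
n/m\to\gamma,\qquad \sigma_1=\kappa\sigma,\qquad \sigma_2=\dots=\sigma_n=\sigma,\qquad s\sqrt n=\theta\sigma.
\]
Since $\kappa$ is arbitrary, the relative error $\|E\|/\|A\|$ can be as small as we wish.

\section{Least-squares system approach}\label{sec:ls}
With the factors of $\Ah$, Golub's iteration \cite{Golub} is
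\[
x_{i+1}=x_i+\Ah^\dagger(b-Ax_i).
\]
Its iteration matrix $I-\Ah^\dagger A=\Ah^\dagger E$ has the same nonzero eigenvalues as $E\Ah^\dagger$, so $\rLS\le\delta$. A limit $x_\infty$ satisfies $\Ah^T(b-Ax_\infty)=0$, that is,
\begin{equation}\label{eq:limit}
\Ah^TA(x_\infty-x^*)=E^Tr^*.
\end{equation}
This is the sensitivity to the residual found by Golub and Wilkinson \cite{GW}.

\begin{theorem}\label{th:ls}
Assume {\rm(G)} and let $t>0$.
\begin{itemize}
\item[(a)] If $\sigma_n>2s(2\sqrt n+t)$, then with probability at least $1-2e^{-t^2/2}$ we have $\rLS\le\delta<1$ and
$\|x_\infty-x^*\|\le2s(\sqrt n+t)\|r^*\|/\sigma_n^2$.
\item[(b)] For every $A$, $\Prob(\rLS>1)\ge\Phi(-\sigma_n/s)$.
\end{itemize}
\end{theorem}

\begin{observation}
Part {\rm(a)} has $s\sqrt n$ where a worst-case analysis has $\|E\|\approx s\sqrt m$. A gain of this kind is familiar from stochastic perturbation theory \cite{Stewart}. Part {\rm(b)} does not involve $m$, so no number of rows makes the approach reliable when $\sigma_n\ll s$.
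\end{observation}

\begin{proof}
By \eqref{eq:tails}, with the probability stated in (a) we have both $\|U^TE\|=s\|G_1\|<\sigma_n/2$ and $\|E^Tr^*\|\le s(\sqrt n+t)\|r^*\|$. Then, for $v\ne0$,
\[
\|\Ah v\|^2-\|Ev\|^2=\|Av\|^2+2(Av)^TEv\ge\|Av\|\left(\|Av\|-2\|U^TEv\|\right)>0,
\]
and hence $\delta<1$. Also,
\begin{equation}\label{eq:AhA}
\Ah^TA=V(\Sigma+sG_1)^T\Sigma V^T,
\end{equation}
so $\|(\Ah^TA)^{-1}\|\le2/\sigma_n^2$. Now (a) follows from \eqref{eq:limit}.

The characteristic polynomial of the iteration matrix takes the value $\det(\Ah^TA)/\det N$ at $1$. By \eqref{eq:AhA}, it has a real root greater than one whenever $\det(\Sigma+sG_1)<0$. Condition on the first $n-1$ columns of $G_1$, and let $z$ be the last column. Then $\det(\Sigma+sG_1)=\sigma_nw_n+s\,w^Tz$, where the cofactor vector $w$ is fixed and almost surely nonzero. This is negative with probability $\Phi(-\sigma_nw_n/(s\|w\|))\ge\Phi(-\sigma_n/s)$.
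\end{proof}

\section{Semi-normal equations approach}\label{sec:sn}
This approach uses only the $R$-factor:
\begin{equation}\label{eq:sn}
x_{i+1}=x_i+(\Rh^T\Rh)^{-1}A^T(b-Ax_i).
\end{equation}
Its fixed point is $x^*$. The eigenvalues of its iteration matrix are $1-\mu_j$, where the $\mu_j>0$ are the squared singular values of $A\Rh^{-1}$. Therefore
\begin{equation}\label{eq:criterion}
\rSN<1\quad\Longleftrightarrow\quad\|A\Rh^{-1}\|=\max_{v\ne0}\frac{\|Av\|}{\|\Ah v\|}<\sqrt2,
\end{equation}
and $\rSN>1$ if $\|A\Rh^{-1}\|>\sqrt2$. Since $|\mu_j^{1/2}-1|\le\delta$, we have $\rSN\le2\delta+\delta^2$, with equality for $A=(1+\delta)\Ah$. In the worst case the approach thus fails as soon as $\delta>\sqrt2-1$, whereas the other two converge for all $\delta<1$.

We first bound $\|A\Rh^{-1}\|$ for Gaussian errors and show that the bound is attained. We then pass to rounding errors and to the behavior of the iterates.

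\subsection{Perturbed $R$-factor of $A$}
The following theorem is our main result.

\begin{theorem}\label{th:main}
Assume {\rm(G)}. Let $t>0$ satisfy $\sqrt n+3t<\sqrt{m-1}$, and set
\[
\gamma_t=\left(\frac{\sqrt n+2t}{\sqrt{m-1}-t}\right)^2.
\]
For every $A$ and $s$, with probability at least $1-6ne^{-t^2/2}$,
\begin{equation}\label{eq:main}
\|(A+E)v\|\ge(1-\gamma_t)\|Av\|\qquad\text{for all }v\in\R^n.
\end{equation}
\end{theorem}

\begin{observation}
Neither the singular values of $A$ nor $s$ appear in the bound. With $t^2=6\log m$ we have $\gamma_t=n/m+o(1)$ as $m\to\infty$. By \eqref{eq:criterion}, the iteration converges on the event \eqref{eq:main} if
\[
\gamma_t<1-\frac1{\sqrt2}=\frac1{2+\sqrt2}.
\]
For the dimensions $m=1000$, $n=10$ used in \cite{CD}, the choice $t=5$ gives $\gamma_t<0.25$. The iteration then converges with probability greater than $0.9997$, at any condition number and any error level.
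\end{observation}

The proof uses Gordon's comparison theorem \cite{Gordon} in the form given in \cite{TOH}. Let $S\subset\R^n$ and $T\subset\R^m$ be compact, let $\psi$ be continuous on $S\times T$, and let $G\in\R^{m\times n}$, $g\in\R^m$, and $h\in\R^n$ be independent and standard Gaussian. Then
\begin{multline}\label{eq:gordon}
\Prob\Big(\min_{v\in S}\max_{w\in T}\,[w^TGv+\psi(v,w)]<0\Big)\\
\le2\,\Prob\Big(\min_{v\in S}\max_{w\in T}\,[\|v\|g^Tw+\|w\|h^Tv+\psi(v,w)]\le0\Big).
\end{multline}
This reduces the problem to the correlations of $Av$ with $g$ and of $v$ with $h$. A suitable $v$ makes either squared correlation as large as about $n$. The sharp constant rests on the fact that their sum is still at most about $n$, for every $A$.

\begin{lemma}\label{lem:budget}
Let $g\in\R^m$ and $h\in\R^n$ be independent standard Gaussian vectors, and write $y_-=\max\{-y,0\}$. With probability at least $1-2ne^{-t^2/2}$,
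\[
\frac{(g^TAv)_-^2}{\|Av\|^2}+\frac{(h^Tv)_-^2}{\|v\|^2}\le(\sqrt n+2t)^2\qquad\text{for all }v\ne0.
\]
\end{lemma}

\begin{proof}
For $\omega\in[0,\pi/2]$ consider the subspace
\[
L_\omega=\{(\cos\omega\,Ax,\ \sin\omega\,x):x\in\R^n\}\subset\R^{m+n},
\]
and let $Z(\omega)$ be the norm of the orthogonal projection of $(g,h)$ onto it. Given $v\ne0$, put $p_1=(g^TAv)_-/\|Av\|$ and $p_2=(h^Tv)_-/\|v\|$. The vector $(p_1Av/\|Av\|,\ p_2v/\|v\|)$ lies in some $L_\omega$. Its squared norm is $p_1^2+p_2^2$, and its inner product with $(g,h)$ is $-(p_1^2+p_2^2)$. Hence $(p_1^2+p_2^2)^{1/2}\le\sup_\omega Z(\omega)$.

Define $\vartheta_j(\omega)\in[0,\pi/2]$ by requiring $(\cos\vartheta_j,\sin\vartheta_j)$ to be proportional to $(\sigma_j\cos\omega,\sin\omega)$. The vectors $(\cos\vartheta_j\,u_j,\ \sin\vartheta_j\,v_j)$ form an orthonormal basis of $L_\omega$. With $g_j=u_j^Tg$ and $h_j=v_j^Th$, we thus have
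\[
Z(\omega)^2=\sum_{j=1}^n\big(g_j\cos\vartheta_j(\omega)+h_j\sin\vartheta_j(\omega)\big)^2.
\]
For fixed $\omega$ this is a chi-squared variable with $n$ degrees of freedom.

Each $\vartheta_j$ increases continuously from $0$ to $\pi/2$. We can therefore choose $\omega_1,\dots,\omega_n$ with $\sum_j\vartheta_j(\omega_k)=(k-\frac12)\pi/2$. By monotonicity, for every $\omega$ there is a $k$ such that
\[
\sum_j|\vartheta_j(\omega)-\vartheta_j(\omega_k)|=\Big|\sum_j\vartheta_j(\omega)-\sum_j\vartheta_j(\omega_k)\Big|\le\frac\pi4<1,
\]
and consequently $|Z(\omega)-Z(\omega_k)|\le\max_j(g_j^2+h_j^2)^{1/2}$. Each of the $2n$ events $Z(\omega_k)>\sqrt n+t$ and $g_j^2+h_j^2>t^2$ has probability at most $e^{-t^2/2}$. If none of them occurs, then $\sup_\omega Z(\omega)\le\sqrt n+2t$.
\end{proof}

We can now prove Theorem~\ref{th:main}.

\begin{proof}
By scaling we may take $s=1$. Fix $c<1-\gamma_t$. Applying \eqref{eq:gordon} to the two unit spheres, with $\psi(v,w)=w^TAv-c\|Av\|$, gives
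\begin{multline}\label{eq:aux}
\Prob\big(\|\Ah v\|<c\|Av\|\text{ for some }v\big)\\
\le2\,\Prob\Big(\min_{\|v\|=1}\big[\|g+Av\|+h^Tv-c\|Av\|\big]\le0\Big).
\end{multline}
Suppose that the conclusion of Lemma~\ref{lem:budget} holds and that $\|g\|\ge\sqrt{m-1}-t$. This fails with probability at most $(2n+1)e^{-t^2/2}$. For a unit vector $v$ set
\[
p=\|Av\|,\qquad\alpha=\frac{(g^TAv)_-}{p\|g\|},\qquad\beta=\frac{(h^Tv)_-}{\|g\|},
\]
so that $\alpha^2+\beta^2\le\gamma_t<1$. We have
\[
\|g+Av\|^2\ge\|g\|^2-2\alpha p\|g\|+p^2=(\|g\|-\alpha p)^2+(1-\alpha^2)p^2.
\]
The Cauchy--Schwarz inequality with the unit vector $(\beta,\sqrt{1-\beta^2})$ yields
\[
\|g+Av\|\ge\beta(\|g\|-\alpha p)+p\sqrt{(1-\alpha^2)(1-\beta^2)}.
\]
Adding $h^Tv\ge-\beta\|g\|$ eliminates $\|g\|$, and we obtain
\[
\|g+Av\|+h^Tv\ge p\Big(\sqrt{(1-\alpha^2)(1-\beta^2)}-\alpha\beta\Big)\ge p\,(1-\alpha^2-\beta^2).
\]
The last inequality holds because
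\[
(1-\alpha^2)(1-\beta^2)-(1-\alpha^2-\beta^2+\alpha\beta)^2=(1-\alpha^2-\beta^2)(\alpha-\beta)^2\ge0.
\]
The minimum in \eqref{eq:aux} is therefore at least $\sigma_n(1-\gamma_t-c)>0$. It follows that the left-hand side of \eqref{eq:aux} is at most $(4n+2)e^{-t^2/2}\le6ne^{-t^2/2}$. Finally, let $c$ increase to $1-\gamma_t$.
\end{proof}

\subsection{Sharpness of the threshold}
The bound is attained at one particular error level.

\begin{theorem}\label{th:sharp}
In the test family with $\theta=\sqrt2\,\gamma$ and any $\kappa$, we have $\|A\Rh^{-1}\|\to1/(1-\gamma)$ in probability. In particular, if $1/\gamma<2+\sqrt2$, then $\Prob(\rSN>1)\to1$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:main}. For the lower bound, scale so that $s^2=1/m$. Then $\sigma^2=n/(m\theta^2)\to1/(2\gamma)$. Let
\[
B=\Ah\,[v_2,\dots,v_n]=\sigma[u_2,\dots,u_n]+E\,[v_2,\dots,v_n],
\]
and note that $\|A\Rh^{-1}\|\ge\sigma/\sigma_{\min}(B)$. The last term of $B$ has independent Gaussian entries of variance $1/m$. By the theorem of Dozier and Silverstein \cite{DS} on information-plus-noise matrices, the empirical eigenvalue distribution of $B^TB$ converges almost surely to a deterministic probability measure $\pi$. Its Stieltjes transform $S(z)=\int(x-z)^{-1}d\pi(x)$ satisfies
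\[
S\cdot\left(\frac1{2\gamma(1+\gamma S)}-(1+\gamma S)z+1-\gamma\right)=1,\qquad\operatorname{Im}z>0.
\]
Let $\ell$ be the smallest point of the support of $\pi$. By continuity the equation also holds for real $z<\ell$, where $S(z)>0$. Setting $y=1/(1+\gamma S)\in(0,1)$ and solving for $z$ gives
\[
z=\frac{y^2}{2\gamma}+y-\frac{\gamma y}{1-y}
=\frac{(1-\gamma)^2}{2\gamma}-\frac{(1+y)(1-y-\gamma)^2}{2\gamma(1-y)}\le\frac{(1-\gamma)^2}{2\gamma}.
\]
Hence $\ell\le(1-\gamma)^2/(2\gamma)$. Weak convergence implies $\limsup\sigma_{\min}(B)^2\le\ell$, and so $\liminf\sigma/\sigma_{\min}(B)\ge1/(1-\gamma)$.
\end{proof}

\subsection{Rounding errors}
The same constant applies under (B). We also allow a further error $\Delta$, which may depend on $E$ in any way.

\begin{theorem}\label{th:bounded}
Let $0<\gamma<1$ and $0<\epsilon<1-\gamma$. There are $\eta=\eta(\gamma,\epsilon)>0$ and $m_0=m_0(\gamma,\epsilon,K)$ with the following property. If {\rm(B)} holds, $m\ge m_0$, and $n\le\gamma m$, then for every $A$ and $s$, with probability at least $1-1/m$,
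\[
\|(A+E+\Delta)v\|\ge(1-\gamma-\epsilon)\|Av\|
\]
for all $v$ and all $\Delta$ with $\|\Delta\|\le\eta s\sqrt m$.
\end{theorem}

\begin{observation}
If $1/\gamma>2+\sqrt2$ and $m$ is large, refinement with the $R$-factor of a dithered copy of $A$ thus converges with high probability, however few bits the copy has. The matrix $\Delta$ can be taken to be the backward error of a Householder QR factorization of that copy \cite[Theorem~19.4]{Higham}, provided that the factorization is accurate enough for $\|\Delta\|\le\eta s\sqrt m$.
\end{observation}

We use the spectrum universality theorem of Brailovskaya and van Handel \cite[Section~2.2.1]{BvH}. Let $H=H_0+\sum_kZ_k$ be self-adjoint of order $d$, where $H_0$ is deterministic and the $Z_k$ are independent, self-adjoint, and centered, with $\|Z_k\|\le\bar R$. Let $H_G$ be Gaussian with the same mean and covariance, and set
\[
\varsigma^2=\|\Ex(H-H_0)^2\|,\qquad\varsigma_*^2=\sup_{\|v\|=\|w\|=1}\Ex|v^*(H-H_0)w|^2.
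\]
Then, with probability at least $1-de^{-t}$, the Hausdorff distance between the spectra of $H$ and $H_G$ is at most a universal constant times
\begin{equation}\label{eq:bvh}
\varsigma_*t^{1/2}+\bar R^{1/3}\varsigma^{2/3}t^{2/3}+\bar Rt.
\end{equation}
This is an absolute bound, so we first recast the relative inequality as a bound on one singular value.

\begin{proof}
Scale so that $s^2=1/m$. Put $c=1-\gamma-\epsilon$ and $W=(A^TA+I)^{-1/2}$, so that $\|W\|\le1$. For $X\in\R^{m\times n}$ define
\[
Y(X)=\begin{bmatrix}(A+X)W\\cW\end{bmatrix},\qquad
H(X)=\begin{bmatrix}I&Y(X)\\Y(X)^T&0\end{bmatrix}.
\]
Then
\begin{equation}\label{eq:Y}
Y(X)^TY(X)-c^2I=W\big[(A+X)^T(A+X)-c^2A^TA\big]W,
\end{equation}
and it suffices to prove that $\sigma_{\min}(Y(E+\Delta))\ge c$.

Let $E_G$ satisfy (G) with the same $s$, and put $c_1=c+\epsilon/2$. We apply Theorem~\ref{th:main} and \eqref{eq:tails} with $t^2=6\log m$. For large $m$, with probability at least $1-7m^{-2}$,
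\[
\|(A+E_G)v\|\ge c_1\|Av\|,\qquad\|E_Gv\|\ge\tfrac12(1-\sqrt\gamma)\|v\|\qquad\text{for all }v.
\]
The first inequality gives $\|E_Gv\|\le(1+1/c_1)\|(A+E_G)v\|$. With the second, this gives $\|(A+E_G)v\|\ge c_2\|v\|$, where $c_2=c_1(1-\sqrt\gamma)/4$. Take a convex combination of the squares of the two lower bounds on $\|(A+E_G)v\|$, with weight close to one on the first. Since $c_1>c$, we obtain
\[
(A+E_G)^T(A+E_G)-c^2A^TA\succeq c_3(A^TA+I)
\]
for some $c_3=c_3(\gamma,\epsilon)>0$. Define $\eta$ by $c+2\eta=(c^2+c_3)^{1/2}$. By \eqref{eq:Y}, $\sigma_{\min}(Y(E_G))\ge c+2\eta$.

The map $H$ is affine. Thus $H(E)-H(0)$ is a sum of independent centered matrices, one for each entry of $E$, and $H(E_G)$ has the same mean and covariance as $H(E)$. The parameters in \eqref{eq:bvh} satisfy
\[
d\le3m,\qquad\bar R\le Ks,\qquad\varsigma_*\le2s,\qquad\varsigma^2=\max\{s^2\tr W^2,\ ms^2\|W\|^2\}\le1.
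\]
Taking $t=3\log m$ in \eqref{eq:bvh}, we find that with probability at least $1-3m^{-2}$ the two spectra are within Hausdorff distance $\xi_m$, where $\xi_m\to0$ depends only on $m$ and $K$.

Let $f(y)=(\sqrt{1+4y^2}-1)/2$. The eigenvalues of the augmented matrix $H(X)$ are $1$ and the numbers $1+f(y)$ and $-f(y)$, where $y$ runs over the singular values of $Y(X)$ \cite{Bjorck67}. If $\xi_m<1$, the eigenvalue $-f(\sigma_{\min}(Y(E)))$ must therefore be within $\xi_m$ of a negative eigenvalue of $H(E_G)$. As $f$ is strictly increasing, for large $m$ we get
\[
f(\sigma_{\min}(Y(E)))\ge f(c+2\eta)-\xi_m\ge f(c+\eta).
\]
Hence $\sigma_{\min}(Y(E+\Delta))\ge c+\eta-\|\Delta W\|\ge c$. The total probability of failure is at most $10m^{-2}\le1/m$ for $m\ge10$.
\end{proof}

Under ordinary stochastic rounding the variances differ between entries. Some assumption on them is needed, because a matrix extremely close to a representable rank-deficient matrix is rounded to that matrix with high probability. We use the normalized column variance $\nu$ of \cite{Dexter}. The two probabilistic estimates in the proof are of the kind used in \cite{Dexter,MYD}.

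\begin{proposition}\label{prop:sr}
Suppose that $|E_{ij}|\le q$ and that $\sum_i\Ex E_{ij}^2\ge\nu mq^2>0$ for every $j$. There are absolute constants $C_0,c_0>0$ such that, if $m\ge C_0n/\nu^2$, then for every $A$ we have $\|A\Rh^{-1}\|^2\le3/2$ with probability at least $1-4e^{-c_0\nu^2m}$.
\end{proposition}

\begin{proof}
Fix unit vectors $v,w\in\R^n$. By Hoeffding's lemma, $w^TU^TEv$ and the independent entries of $Ev$ are sub-Gaussian with parameter $q$. Hoeffding's and Bernstein's inequalities show that each of the events
\[
|w^TU^TEv|^2>\nu mq^2/24,\qquad\big|\,\|Ev\|^2-\Ex\|Ev\|^2\big|>\nu mq^2/4
\]
has probability at most $2e^{-2c_0\nu^2m}$ for an absolute $c_0$; note that $\nu\le1$. Take a union bound over $v$ and $w$ in a $1/4$-net of the unit sphere with at most $9^n$ points \cite[Section~4.4]{Vershynin}. If $C_0$ is large enough, then with the stated probability
\[
\|U^TE\|^2\le\nu mq^2/6,\qquad\|E^TE-\Ex E^TE\|\le\nu mq^2/2.
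\]
The matrix $\Ex E^TE$ is diagonal with entries at least $\nu mq^2$. Hence $\|Ev\|^2\ge3\|U^TEv\|^2$ for all $v$, and
\[
\|\Ah v\|^2\ge\|Av\|^2-2\|Av\|\|U^TEv\|+3\|U^TEv\|^2\ge\tfrac23\|Av\|^2.
\]
\end{proof}

\subsection{The iterates}
When $\|E\|\gg\sigma_n$, convergence in $x$ can be very slow. The residual, however, improves at a rate that does not involve $\sigma_n$.

\begin{proposition}\label{prop:iterates}
Suppose that $\bar\mu=\max\{1,\|A\Rh^{-1}\|^2\}<2$. Let $x_i$ be given by \eqref{eq:sn} with $x_0=\Ah^\dagger b$, and let $r_i=b-Ax_i$. Then $\|r_{i+1}-r^*\|\le\rSN\|r_i-r^*\|$, where
\[
\rSN\le\max\big\{\bar\mu-1,\ 1-(1+\|E\|/\sigma_n)^{-2}\big\}.
\]
Moreover, for $i\ge1$,
\[
\|r_i-r^*\|\le\max\big\{(2i+1)^{-1/2},\ \sqrt2\,(\bar\mu-1)^i\big\}\,\big(\|r^*\|+\|E\|\|x^*\|\big).
\]
\end{proposition}

\begin{proof}
Let $y_j$ be the coordinates of $\Rh(x_0-x^*)$ in the basis of right singular vectors of $A\Rh^{-1}$. Then
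\[
\|r_i-r^*\|^2=\|A(x_i-x^*)\|^2=\sum_j\mu_j(1-\mu_j)^{2i}y_j^2.
\]
From $\|\Ah v\|\le(1+\|E\|/\sigma_n)\|Av\|$ we get $(1+\|E\|/\sigma_n)^{-2}\le\mu_j\le\bar\mu$, which proves the first two claims. The function $\mu(1-\mu)^{2i}$ is at most $1/(2i+1)$ on $[0,1]$ and at most $2(\bar\mu-1)^{2i}$ on $[1,\bar\mu]$. Finally, $\|y\|=\|\Ah(x_0-x^*)\|=\|\Ah\Ah^\dagger(r^*-Ex^*)\|\le\|r^*\|+\|E\|\|x^*\|$.
\end{proof}

\section{Augmented system approach}\label{sec:au}
Bj\"orck's iteration \cite{Bjorck67} updates the residual together with the solution:
\[
\begin{bmatrix}r_{i+1}\\x_{i+1}\end{bmatrix}=\begin{bmatrix}r_i\\x_i\end{bmatrix}
+\begin{bmatrix}I&\Ah\\\Ah^T&0\end{bmatrix}^{-1}\begin{bmatrix}b-r_i-Ax_i\\-A^Tr_i\end{bmatrix}.
\]
The errors $d_i=r_i-r^*$ and $e_i=x_i-x^*$ satisfy
\begin{equation}\label{eq:auerr}
d_{i+1}+\Ah e_{i+1}=Ee_i,\qquad\Ah^Td_{i+1}=E^Td_i.
\end{equation}

\subsection{Eigenvalues of the iteration matrix}
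The matrix inverted above is an inexact constraint preconditioner. Bounds of the following type are due to Bergamaschi, Gondzio, Venturin, and Zilli \cite{BGVZ}. We include a proof because we need the equation for the eigenvalues.

\begin{lemma}\label{lem:qep}
The nonzero eigenvalues of the iteration matrix are the nonzero roots of
\begin{equation}\label{eq:qep}
\det\big((\lambda\Ah-E)^T(\lambda\Ah-E)\big)=0,
\end{equation}
where the transpose does not conjugate $\lambda$. Moreover, $\rAU\le\delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:auerr}, $\lambda$ is an eigenvalue exactly when
\[
\begin{bmatrix}\lambda I&\lambda\Ah-E\\(\lambda\Ah-E)^T&0\end{bmatrix}
\]
is singular. For $\lambda\ne0$, taking the Schur complement gives \eqref{eq:qep}. If $v\in\mathbb C^n$ is a null vector of the matrix in \eqref{eq:qep}, then
\[
\lambda^2\|\Ah v\|^2-2\lambda\operatorname{Re}\big((\Ah v)^*Ev\big)+\|Ev\|^2=0.
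\]
The discriminant of this real quadratic is nonpositive by the Cauchy--Schwarz inequality. Hence $|\lambda|=\|Ev\|/\|\Ah v\|\le\delta$.
\end{proof}

\subsection{Convergence and divergence}
Under random errors the augmented system approach behaves like the least-squares system approach.

\begin{theorem}\label{th:au}
Assume {\rm(G)} and let $t>0$.
\begin{itemize}
\item[(a)] If $\sigma_n>2s(2\sqrt n+t)$, then $\Prob(\rAU<1)\ge1-2e^{-t^2/2}$.
\item[(b)] For every $A$,
\[
\Prob(\rAU>1)\ge\Phi\Big(-\frac n{2s\|A^\dagger\|_F}\Big)\ge\Phi\Big(-\frac{n\sigma_n}{2s}\Big).
\]
\item[(c)] In the test family, $\Prob(\rAU<1)\to1$ if $\theta<1/4$, and $\Prob(\rAU>1)\to1$ if $\theta>4/(1-\gamma)$.
\end{itemize}
\end{theorem}

\begin{observation}
Part {\rm(c)} shows that the order $s\sqrt n$ in {\rm(a)} cannot be improved. Consider also the test family with $1/\gamma>2+\sqrt2$ and $\theta>4/(1-\gamma)$. With probability tending to one, the same factorization then makes the augmented system approach diverge and the semi-normal equations approach converge.
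\end{observation}

\begin{proof}
Part (a) follows from Theorem~\ref{th:ls}(a) and Lemma~\ref{lem:qep}. With $t=n^{1/4}$ it gives the first claim in (c).

For $\zeta\ne1$ and $\lambda=\zeta/(\zeta-1)$ we have $\lambda\Ah-E=(\lambda-1)(\zeta A+E)$, and $|\lambda|>1$ if and only if $\operatorname{Re}\zeta>1/2$. Put $F=EV\Sigma^{-1}$ and $C=U^TF+F^TU$, so that $(\zeta A+E)V\Sigma^{-1}=\zeta U+F$. Let $\zeta_1,\dots,\zeta_{2n}$ be the roots of
\[
\det(\zeta^2I+\zeta C+F^TF)=0,
\]
and let $\xi_j=\operatorname{Re}\zeta_j$. No root equals $1$, because $\Ah$ has full rank. By Lemma~\ref{lem:qep}, $\rAU>1$ whenever some $\xi_j>1/2$. The $\zeta_j$ are the eigenvalues of $\left[\begin{smallmatrix}-C&-F^TF\\I&0\end{smallmatrix}\right]$, and so
\begin{equation}\label{eq:moments}
\sum_j\zeta_j=-\tr C,\qquad\sum_j\zeta_j^2=\tr C^2-2\tr F^TF,\qquad\prod_j|\zeta_j|=\det F^TF.
\end{equation}
The first identity gives $\max_j\xi_j\ge-\tr C/(2n)$. This lower bound is a centered Gaussian variable with standard deviation $s\|A^\dagger\|_F/n$, which proves (b).

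For the second claim in (c) we show that the $\xi_j$ are too widely spread to stay below $1/2$. The identity $2\xi_j^2=|\zeta_j|^2+\operatorname{Re}\zeta_j^2$, the arithmetic-geometric mean inequality, and \eqref{eq:moments} give
\begin{equation}\label{eq:spread}
\frac2n\sum_j\xi_j^2\ge2(\det F^TF)^{1/n}+\frac1n\tr C^2-\frac2n\tr F^TF.
\end{equation}
In the test family $F=\theta n^{-1/2}GD$, where $G=EV/s$ is standard Gaussian and $D=\operatorname{diag}(1/\kappa,1,\dots,1)$. The determinant of $G^TG$ is distributed as a product of independent chi-squared variables with $m,m-1,\dots,m-n+1$ degrees of freedom. The law of large numbers therefore yields the following limits in probability:
\[
\frac1n\tr C^2\to2\theta^2,\qquad\frac1n\tr F^TF\to\frac{\theta^2}\gamma,\qquad(\det F^TF)^{1/n}\to\frac{\theta^2}\gamma e^{-J},
\]
where
\[
J=-\int_0^1\log(1-\gamma y)\,dy=\sum_{k\ge1}\frac{\gamma^k}{k(k+1)}\le\frac{\gamma+\gamma^2}2.
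\]
Since $e^{-J}\ge1-J$, the right-hand side of \eqref{eq:spread} is at least $(1-\gamma)\theta^2-o(1)$. Here and below, $o(1)$ denotes a term that tends to zero in probability.

On the other hand, a unit null vector $v$ for $\zeta_j$ satisfies $\zeta_j^2+\zeta_jv^*Cv+\|Fv\|^2=0$. As $|v^*Cv|\le2\|Fv\|$, we have $\xi_j=-v^*Cv/2\ge-L$, where
\[
L=\|C\|/2\le\theta n^{-1/2}\|G_1\|\le2\theta+o(1).
\]
If $\rAU\le1$, then $(\frac12-\xi_j)(\xi_j+L)\ge0$ for every $j$. Summing these inequalities gives
\[
\frac2n\sum_j\xi_j^2\le2L+(2L-1)\frac{\tr C}n\le4\theta+o(1),
\]
because $\tr C$ is centered with variance at most $4\theta^2$. When $(1-\gamma)\theta>4$, the two bounds are incompatible with probability tending to one.
\end{proof}

\section{Rates of convergence for very tall matrices}\label{sec:rates}
The approaches differ even when all three converge. Eliminating $d_i$ from \eqref{eq:auerr} gives, for $i\ge1$,
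\[
Ne_{i+1}=(\Ah^TE+E^T\Ah)e_i-E^TEe_{i-1},
\]
whereas the error in \eqref{eq:sn} satisfies
\[
Ne_{i+1}=(\Ah^TE+E^T\Ah)e_i-E^TEe_i.
\]
The augmented system approach is thus the semi-normal equations approach with the term $E^TE$ delayed by one step. The delay helps in the worst case. For random errors and tall matrices the terms of first order in $E$ average out, and the delay becomes a disadvantage.

\begin{theorem}\label{th:rates}
Fix $n$, $\Sigma$, and $\tau>0$. Assume {\rm(G)} or {\rm(B)} with $s=\tau/\sqrt m$, and let $m\to\infty$. Then, in probability,
\[
\rLS\to\phi,\qquad\rSN\to\phi,\qquad\rAU\to\sqrt\phi,\qquad\text{where }\ \phi=\frac{\tau^2}{\sigma_n^2+\tau^2}.
\]
\end{theorem}

\begin{observation}
In this limit $\|E\|\to\tau$. At every error level, including $\tau\ll\sigma_n$, the augmented system approach asymptotically needs twice as many iterations per digit as the semi-normal equations approach. Both use one product with $A$ and one with $A^T$ per iteration.
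\end{observation}

\begin{proof}
We have $\Ex\|U^TE\|_F^2=n^2s^2\to0$ and $\Ex\|E^TE-\tau^2I\|_F^2=\mathcal O(n^2ms^4)\to0$. In the basis $V$ it follows that $N\to\Sigma^2+\tau^2I$, $\Ah^TE\to\tau^2I$, and $E^TE\to\tau^2I$. The iteration matrices $N^{-1}\Ah^TE$ and $I-N^{-1}A^TA$ both tend to $\tau^2(\Sigma^2+\tau^2I)^{-1}$. The polynomial in \eqref{eq:qep} tends to
\[
\prod_{j=1}^n\big((\sigma_j^2+\tau^2)\lambda^2-2\tau^2\lambda+\tau^2\big),
\]
whose roots have moduli $\tau/(\sigma_j^2+\tau^2)^{1/2}$. The result follows from the continuity of the roots.
\end{proof}

\section{Summary}\label{sec:summary}
We compared three approaches to LSIR when the only error is a random perturbation of the factorized matrix. Table~\ref{tab:summary} sets the results beside the worst-case bounds.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
LSIR approach&Bound on $\varrho$&Converges with high&Limit of $\varrho$ in\\
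&for arbitrary $E$&probability under (G) if&Theorem~\ref{th:rates}\\\hline
LS system&$\delta$&$\sigma_n\gg s\sqrt n$&$\phi$\\
Semi-normal equations&$2\delta+\delta^2$&$m\ge(2+\sqrt2+\epsilon)n$, $m$ large&$\phi$\\
Augmented system&$\delta$&$\sigma_n\gg s\sqrt n$&$\sqrt\phi$
\end{tabular}
\caption{Spectral radii $\varrho$ and convergence conditions when the factors of $A+E$ are used and all other operations are exact; $\epsilon>0$ is fixed. The LS system approach converges to the solution of \eqref{eq:limit}, which in general differs from $x^*$.}
\label{tab:summary}
\end{table}

\begin{itemize}
\item The semi-normal equations approach has the weakest worst-case guarantee. Under Gaussian errors it is nevertheless the only one of the three that converges with high probability at every condition number, and the aspect ratio at which this begins is asymptotically $2+\sqrt2$.
\item The same ratio suffices for dithered rounding. For stochastic rounding with normalized column variance at least $\nu$, a ratio of order $\nu^{-2}$ suffices.
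\item When the error exceeds $\sigma_n$, convergence in $x$ can be slow. The error in the residual still decreases monotonically, at least as fast as $i^{-1/2}$.
\end{itemize}
Our divergence results are proved for Gaussian errors only. The errors made by rounding to nearest, or inside a Householder factorization carried out entirely in low precision, need not be independent and centered, and they are not covered. Where a tall matrix is randomly rounded before an accurate factorization, the results favor the semi-normal equations over the augmented system.

\end{document}
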